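\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs,bbm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}[defn]{Example}
\newtheorem{remk}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lemm}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{coro}[defn]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ind}{\mathbbm{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Typ}[1]{\mathcal{T}_{\mathcal{#1}}^{(n)}}

\begin{document}
\title{When Does the Markov Lemma Hold for Sources with Memory?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong form of the Markov lemma says that a triple is jointly typical with high
probability if two overlapping pairs are typical and the law of the last component exceeds
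the nominal channel law by at most a small exponential factor. We ask for which stationary
ergodic sources this is true, when typicality is defined by ergodic averages of test
functions. For Polish alphabets and bounded continuous test functions, the lemma holds if
and only if the zero-entropy parts of the two outer processes, relative to the middle one,
are disjoint over it in the sense of Furstenberg. No mixing is required, and Kolmogorov
mixing of the whole triple is not enough. For nonsingular channels the same criterion
governs all bounded measurable functions of finitely many letters. For two independent
copies of an ergodic Markov chain, possibly singular, the lemma holds for all such functions
if and only if the chain is strongly mixing. We also find the optimal exponent for finite
alphabets, and a spectral criterion for quadratic polynomials of Gaussian sources.
\end{abstract}

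\section{Introduction}
\IEEEPARstart{J}{oint} typicality is not transitive, and the Markov lemma of Berger and
Tung~\cite{Berger,Tung} is the usual substitute. Let $y-x-z$ be a Markov chain. The strong
form of the lemma~\cite[Lemma 12.1]{ElGamalKim} starts from an arbitrary typical pair
$(x^n,y^n)$ and a random $z^n$ that is typical with $x^n$. It concludes that the triple is
typical with high probability. The sequence $z^n$ may be the output of an encoder rather
than of the nominal channel, since its law is only controlled up to a factor
$2^{\epsilon n}$. To absorb this factor one needs an exponential bound.

Various forms of the lemma have been extended to larger alphabets, among them
Gaussian~\cite{Oohama}, countable~\cite{Ho}, Polish~\cite{Mitran} and standard
Borel~\cite{Raginsky} ones. Jeon~\cite{Jeon} defined typicality by a finite list of
integrable test functions, and proved the strong form on abstract alphabets for bounded and
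for log-exponential test functions. These results concern memoryless channels. So does the
Markov property of empirical distributions found in~\cite{Song}, where the source may have
memory. Exponential estimates for codebooks with memory are usually derived from strong
assumptions such as $\psi$-mixing~\cite{Dembo,Harrison}. In~\cite[Section VIII]{Jeon},
typical sets for general ergodic sources were proposed, and the failure of Hoeffding's
inequality was identified as the obstacle to developing their theory.

In this paper we ask for which ergodic sources the strong Markov lemma is true. One might
expect a condition on the speed of mixing, but the answer is of a different kind. Every
ergodic channel satisfies Hoeffding's inequality on a suitable typical set, once its
zero-entropy part has been subtracted. The only obstruction, for bounded continuous test
functions, is that the zero-entropy parts of $y$ and $z$ relative to $x$ may admit a
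nontrivial stationary coupling. Theorem~\ref{thrm:main} makes this an exact criterion for
each individual test function, including unbounded ones dominated by integrable functions
of the two pairs. Measurable functions of finitely many letters obey the same criterion if
the channel is nonsingular. Singular channels can have a second obstruction. For Markov
chains with trivial $x$ we determine when neither obstruction occurs, and the condition is
Rosenblatt's strong mixing, with no rate (Theorem~\ref{thrm:chain}).

The ergodic theory that we use is classical. Disjointness is due to
Furstenberg~\cite{Furstenberg}, and the description of zero-entropy parts by tails goes back
to Rokhlin and Sinai~\cite{RokhlinSinai}. The closest earlier results are those of
Berg~\cite{Berg} on additive entropy and independence, and their relative
forms~\cite{Thouvenot,GTW}. Lemmas~\ref{lemm:thouvenot} and~\ref{lemm:berg} are versions
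of these, proved here for completeness. Concentration on a set of large probability was
studied by Marton and Shields~\cite{MartonShields}, whose almost blowing-up property
characterizes the smaller class of Bernoulli processes. Other borrowed ideas are credited
where they are used.

Section II gives the definitions, and Section III proves Hoeffding's inequality on typical
sets. Section IV contains the main theorem and examples. Section V treats measurable test
functions. Section VI turns to classical strong typicality on finite alphabets, and Section
VII to Gaussian sources.

\section{Typical Sets and Couplings}
We use the notation of~\cite{Jeon} for kernels, and $\log$ has base $2$. Let
$\mathsf X,\mathsf Y,\mathsf Z$ be standard Borel alphabets, and let $X=\mathsf X^\Z$,
$Y=\mathsf Y^\Z$, $Z=\mathsf Z^\Z$. Continuity refers to the product topology built from
any fixed Polish topologies that generate the Borel structures. The shift on any of these
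spaces or their products is denoted by $T$, and
\[
 A_nf:=\frac1n\sum_{i=0}^{n-1}f\circ T^i .
\]
Throughout, $\mu$ is a probability measure on $X$, and $\kappa,\lambda$ are probability
kernels from $X$ to $Y$ and to $Z$ such that \emph{$\mu\kappa$ and $\mu\lambda$ are
stationary and ergodic}. The law of the Markov chain $y-x-z$ is
$P:=\mu(\kappa\times\lambda)$. It is stationary, but need not be ergodic. Sets and
functions on $X\times Y$ or $X\times Z$ are also regarded as living on $X\times Y\times Z$.

\begin{defn}[Typical sets]
A \emph{typicality criterion} for a stationary measure $\nu$ is a triple
$\mathcal U=(\mathscr F;\epsilon;N)$, where $\mathscr F$ is a finite set of real
$\nu$-integrable functions, $\epsilon>0$, and $N$ is $\nu$-null. Its typical set is
\[
 \Typ U(\nu):=\Big\{\omega\notin N:\Big|A_nf(\omega)-\int f\,d\nu\Big|\le\epsilon
 \text{ for all }f\in\mathscr F\Big\}.
\]
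The section of $\Typ S(\mu\lambda)$ at $x$ is denoted by $\Typ S(\mu\lambda|x)$.
\end{defn}

This is the proposal of~\cite[Section VIII]{Jeon} with constant test sequences. Test
functions may depend on whole sequences. If $\nu$ is ergodic, then
$\nu(\Typ U(\nu))\to1$.

\begin{defn}[Markov lemma]\label{defn:markov}
The \emph{Markov lemma holds} for a $P$-integrable function $g$ if, for every
$\epsilon>0$, there are criteria $\mathcal V,\mathcal S$ and $c>0$ with the following
property for all large $n$. If $(x,y)\in\Typ V(\mu\kappa)$, and a probability measure $Q$
on $Z$ satisfies $Q(E)\le2^{cn}\lambda(E|x)$ for all measurable
$E\subseteq\Typ S(\mu\lambda|x)$, then
\begin{equation}\label{eq:markov}
 Q\Big(\Big\{z\in\Typ S(\mu\lambda|x):\Big|A_ng(x,y,z)-\int g\,dP\Big|>\epsilon\Big\}\Big)
 \le2^{-cn}.
\end{equation}
\end{defn}

It is enough to consider one $g$ at a time. Finitely many are handled by a union bound, and
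a $P$-null set can be avoided by enlarging the null set of $\mathcal V$.

\begin{defn}[Negligible and persistent events]
A sequence of measurable sets $B_n\subseteq X\times Y\times Z$ is \emph{negligible} if, for
some $\mathcal V,\mathcal S$, some $c>0$ and all large $n$,
\[
 \sup_{(x,y)\in\Typ V(\mu\kappa)}
 \lambda\big(\{z\in\Typ S(\mu\lambda|x):(x,y,z)\in B_n\}\,\big|\,x\big)\le2^{-cn}.
\]
It is \emph{persistent} if $P(B_n\cap E_n\cap F_n)=2^{-o(n)}$ for all measurable
$E_n\subseteq X\times Y$ and $F_n\subseteq X\times Z$ with $\mu\kappa(E_n)\to1$ and
$\mu\lambda(F_n)\to1$.
\end{defn}

Finite unions of negligible sequences are negligible. A persistent sequence is not
negligible, and it remains persistent when a negligible sequence is removed. Persistence
does not refer to our particular typical sets, so no other choice of high-probability sets
can remove it.

\begin{remk}
The Markov lemma holds for $g$ if and only if $\{|A_ng-\int g\,dP|>\epsilon\}$ is
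negligible for every $\epsilon>0$. In one direction take $Q=\lambda(\cdot|x)$, and in the
other halve the exponent. The formulation by families of kernels
in~\cite[Theorem VI.1]{Jeon} is equivalent for the same reasons. Nothing changes if the
right side of~\eqref{eq:markov} is replaced by $1/2$, since $Q$ can be $\lambda(\cdot|x)$
conditioned on any set of probability at least $2^{-cn}$.
\end{remk}

A \emph{quantizer} is a measurable function $\alpha$ with finitely many values. We write
$\alpha_i:=\alpha\circ T^i$. Under a stationary measure with $x$ among its coordinates, put
\[
 h(\alpha|x):=\lim_{n\to\infty}\frac1nH(\alpha_0^{n-1}|x)=H(\alpha_0|\alpha_{<0},x).
\]

\begin{defn}[Relative Pinsker algebras]
The \emph{Pinsker algebra relative to $x$} is $\Pi:=\{E:h(\Ind_E|x)=0\}$. We denote it by
$\Pi_Y$ for $\mu\kappa$ and by $\Pi_Z$ for $\mu\lambda$. For functions $u$ on $X\times Y$
and $v$ on $X\times Z$, put $\bar u:=\E[u|\Pi_Y]$ and $\bar v:=\E[v|\Pi_Z]$, using versions
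that obey the same bounds as $u$ and $v$.
\end{defn}

It is standard that $\Pi$ is a shift-invariant $\sigma$-algebra containing $\sigma(x)$, and
that a quantizer $\alpha$ is $\Pi$-measurable exactly when $h(\alpha|x)=0$~\cite{GTW}.
Relations between $\sigma$-algebras are understood modulo null sets. The other facts that
we need about $\Pi$ are in Lemma~\ref{lemm:folklore} in the appendix.

\begin{defn}[Couplings]
A \emph{coupling} is a stationary probability measure on $X\times Y\times Z$ with marginals
$\mu\kappa$ and $\mu\lambda$. Let $\J$ be the set of couplings. A coupling $\rho$ has
\emph{zero rate}, written $\rho\in\J_0$, if
\begin{equation}\label{eq:zero}
 \int uv\,d\rho=\int\bar u\bar v\,d\rho
\end{equation}
for all bounded measurable $u$ on $X\times Y$ and $v$ on $X\times Z$. We call $\Pi_Y$ and
$\Pi_Z$ \emph{disjoint over $x$} if they are conditionally independent given $x$ under
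every coupling.
\end{defn}

\begin{remk}\label{remk:hat}
\begin{enumerate}
\item If $\rho\in\J_0$, then applying~\eqref{eq:zero} to $v$ and to $\bar v$ gives
$\int uv\,d\rho=\int u\bar v\,d\rho$. Hence $y$ and $z$ are conditionally independent given
$\Pi_Z$.
\item Given $\rho\in\J$, draw a point from $\rho$, and then independently resample $(x,y)$
given $\Pi_Y$ and $(x,z)$ given $\Pi_Z$. Neither step changes $x$. The resulting law
$\hat\rho$ satisfies $\int uv\,d\hat\rho=\int\bar u\bar v\,d\rho$. So it belongs to $\J_0$
and agrees with $\rho$ on $\Pi_Y\vee\Pi_Z$.
\item We have $P\in\J_0$, and a member of $\J_0$ is determined by its restriction to
$\Pi_Y\vee\Pi_Z$. Therefore disjointness over $x$ is equivalent to $\J_0=\{P\}$.
\end{enumerate}
\end{remk}

\section{Hoeffding's Inequality on Typical Sets}
We approximate $v-\bar v$ by martingale differences, as in Gordin's
method~\cite{Gordin}. The error is small only in the mean and need not obey any exponential
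bound, so we use it as a test function.

We need a standard variant of Azuma's inequality~\cite{Azuma}. If $d_i$ is
$\mathscr F_i$-measurable for a filtration $(\mathscr F_i)$, $|d_i|\le M$ and
$\E[d_i|\mathscr F_{i-m}]=0$, then
\begin{equation}\label{eq:azuma}
 \Pr\Big(\Big|\sum_{i=0}^{n-1}d_i\Big|>\eta n\Big)\le2\exp\Big(-\frac{\eta^2n}{2mM^2}\Big).
\end{equation}
Indeed, each residue class modulo $m$ is a martingale difference sequence, and H\"older's
inequality over the classes gives $\E\exp(s\sum d_i)\le\exp(ms^2M^2n/2)$.

\begin{lemm}\label{lemm:predict}
Let $v:X\times Z\to[-1,1]$ be measurable and $\eta>0$. There are a quantizer $\alpha$, with
$|\alpha|\le2$ and $|\alpha-(v-\bar v)|\le\eta$ everywhere, and $m\ge1$, such that
$r:=\E[\alpha_0|x,\alpha_{\le-m}]$ satisfies $\int|r|\,d\mu\lambda\le2\eta$.
\end{lemm}
\begin{IEEEproof}
Obtain $\alpha$ by rounding $v-\bar v$ toward zero. As $m\to\infty$, $r$ converges in $L^1$
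to $\E[\alpha|\mathscr T]$, where $\mathscr T:=\bigcap_m\sigma(x,\alpha_{\le-m})$. By
Lemma~\ref{lemm:folklore}(b), $\mathscr T\subseteq\Pi_Z$. Thus
$\E[v-\bar v|\mathscr T]=0$, and the limit is bounded by $\eta$.
\end{IEEEproof}

\begin{thrm}[Hoeffding's inequality on typical sets]\label{thrm:hoeffding}
For every measurable $v:X\times Z\to[-1,1]$ and $\epsilon>0$, there are a criterion
$\mathcal S$ and $c>0$ such that
\[
 \lambda\Big(\Big\{z\in\Typ S(\mu\lambda|x):
 \Big|\sum_{i=0}^{n-1}w_i\,(v-\bar v)(T^i(x,z))\Big|>\epsilon n\Big\}\,\Big|\,x\Big)
 \le2^{1-cn}
\]
for all $n$, all $x$ and all weights $w_i\in[-1,1]$.
\end{thrm}
\begin{IEEEproof}
Apply Lemma~\ref{lemm:predict} with $\eta=\epsilon/5$, choosing $|r|\le2$. Put
$d_i:=(\alpha-r)\circ T^i$. This is a function of $(x,\alpha_{\le i})$, and
$\E[d_i|x,\alpha_{\le i-m}]=0$. Testing against the countably many cylinder events of
$\alpha$, we find a $\mu$-null set $N$ outside which $\E[d_i|\alpha_{\le i-m}]=0$ holds
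under $\lambda(\cdot|x)$ for all $i$.

Let $\mathcal S:=(|r|;\eta;N\times Z)$. On its typical set $A_n|r|\le3\eta$, so the sum in
the statement differs from $\sum w_id_i$ by at most $4\eta n$. Now
apply~\eqref{eq:azuma} with $M=4$.
\end{IEEEproof}

\section{Markov Lemma}
We first specify the test functions allowed in the conclusion. Some restriction is
necessary, as Example~\ref{exam:ar} will show.

\begin{defn}[Regular test functions]
A function is \emph{rectangular} if it is a finite sum $\sum_ju_j(x,y)v_j(x,z)$ with bounded
measurable factors. A measurable $g$ is \emph{regular} if it is integrable under each
$\rho\in\J_0$ and, for every $\eta>0$, there is a rectangular $g'$ such that
\[
 \{|A_n(g-g')|>\eta\}\text{ is negligible}\quad\text{and}\quad
 \sup_{\rho\in\J_0}\Big|\int(g-g')\,d\rho\Big|\le\eta .
\]
We call $g$ \emph{dominated} if $|g|\le a(x,y)+b(x,z)$ for nonnegative integrable $a,b$.
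\end{defn}

\begin{prop}\label{prop:continuous}
Every dominated continuous function is regular. In particular, on countable alphabets every
bounded function of finitely many letters is regular.
\end{prop}
\begin{IEEEproof}
Suppose that
\begin{equation}\label{eq:sandwich}
 |g-g'|\le a'(x,y)+b'(x,z),\qquad a',b'\ge0,\qquad
 \int a'\,d\mu\kappa+\int b'\,d\mu\lambda\le\eta .
\end{equation}
Then $\int|g-g'|\,d\rho\le\eta$ for all couplings. Using $a',b'$ as test functions with
tolerance $\eta$ gives $|A_n(g-g')|\le3\eta$ on the typical sets. So regularity passes to
limits in the sense of~\eqref{eq:sandwich}.

Clipping a dominated function at $\pm M$ changes it by at most $(a-M/2)^++(b-M/2)^+$. We may
therefore assume $|g|\le M$. Choose compact sets $C_X,C_Y,C_Z$, each of marginal probability
at least $1-\eta$. On their product $g$ is within $\eta$ of a step function $g'$ on finitely
many Borel boxes. Extended by zero, $g'$ is rectangular, and
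$|g-g'|\le\eta+M(\Ind_{x\notin C_X}+\Ind_{y\notin C_Y}+\Ind_{z\notin C_Z})$.
\end{IEEEproof}

Three lemmas prepare the main theorem.

\begin{lemm}\label{lemm:thouvenot}
For every $\rho\in\J$ and all bounded measurable $u$ on $X\times Y$ and $v$ on $X\times Z$,
we have $\int u\bar v\,d\rho=\int\bar u\bar v\,d\rho$.
\end{lemm}
\begin{IEEEproof}
Assume $|u|,|v|\le1$, and apply Lemma~\ref{lemm:predict} to $u$ and $\mu\kappa$. The
function $\bar v$ is measurable for the relative Pinsker algebra of $\rho$. So
Lemma~\ref{lemm:folklore}(a) gives $\int\alpha\bar v\,d\rho=\int r\bar v\,d\rho$. Hence
$|\int(u-\bar u)\bar v\,d\rho|\le3\eta$, and $\eta$ is arbitrary.
\end{IEEEproof}

\begin{lemm}\label{lemm:compact}
Let $g$ be rectangular and $t>\sup_{\rho\in\J}\int g\,d\rho$. There are
$\mathcal V,\mathcal S$ such that, for all large $n$, $A_ng<t$ everywhere on
$\Typ V(\mu\kappa)\cap\Typ S(\mu\lambda)$.
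\end{lemm}
\begin{IEEEproof}
Write $g=\sum_ju_jv_j$, and let $\iota$ denote Borel injections of $X,Y,Z$ into $[0,1]$.
The map
\[
 \Theta_Y(x,y):=\big(\iota(T^ix),\ \iota(T^iy),\ (u_j(T^i(x,y)))_j\big)_{i\in\Z}
\]
is a Borel injection into a compact metrizable sequence space, and it commutes with the
shifts. Define $\Theta_Z$ in the same way from the $v_j$. On each target space fix a dense
sequence of continuous functions. Let $\mathcal V_k,\mathcal S_k$ consist of the pullbacks
of the first $k$ functions, with tolerance $1/k$.

If the lemma fails, then for each $k$ there are $n_k\ge k$ and a point that is typical for
both criteria at length $n_k$ and has $A_{n_k}g\ge t$. Take the empirical measure of the
first $n_k$ shifts of its image under $(\Theta_Y,\Theta_Z)$. A subsequence converges weakly
to a stationary measure with marginals $\Theta_{Y*}(\mu\kappa)$ and
$\Theta_{Z*}(\mu\lambda)$, under which the two copies of $\iota(x)$ agree. A Borel injection
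has a Borel image and a Borel inverse, so this limit is the image of a coupling $\rho$.
Since $g$ is a continuous function of the new coordinates, $\int g\,d\rho\ge t$. This is a
contradiction.
\end{IEEEproof}

\begin{lemm}\label{lemm:persistent}
Let $\rho_n$ be probability measures, not necessarily stationary, with marginals $\mu\kappa$
and $\mu\lambda$. If $D(\rho_n\|P)=o(n)$ and $\liminf_n\rho_n(B_n)>0$, then $(B_n)$ is
persistent.
\end{lemm}
\begin{IEEEproof}
Put $B_n':=B_n\cap E_n\cap F_n$. The marginal conditions give $\liminf_n\rho_n(B_n')>0$, and
data processing gives $\rho_n(B_n')\log(1/P(B_n'))\le D(\rho_n\|P)+1$.
\end{IEEEproof}

\begin{thrm}[Markov lemma for ergodic sources]\label{thrm:main}
Let $\mu\kappa$ and $\mu\lambda$ be stationary and ergodic, let $g$ be regular, and put
$t^*:=\sup_{\rho\in\J_0}\int g\,d\rho$.
\begin{enumerate}
\item The sequence $\{A_ng\ge t\}$ is negligible if $t>t^*$, and persistent if $t<t^*$.
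\item The Markov lemma holds for $g$ if and only if $\int g\,d\rho=\int g\,dP$ for every
$\rho\in\J_0$.
\item The Markov lemma holds for all regular functions if and only if $\Pi_Y$ and $\Pi_Z$
are disjoint over $x$. Otherwise it fails for a bounded continuous function of finitely many
letters.
\end{enumerate}
\end{thrm}
\begin{IEEEproof}
By the definition of regularity, it suffices to prove the first assertion for
$g=\sum_ju_jv_j$ rectangular. After a uniform approximation, the $v_j$ are quantizers.

Let $t>t^*$ and put $g^*:=\sum_ju_j\bar v_j$. Apply Theorem~\ref{thrm:hoeffding} to each
$v_j$, with weights $u_j(T^i(x,y))$, after rescaling. It shows that
$\{|A_n(g-g^*)|>\epsilon\}$ is negligible for every $\epsilon>0$. By
Lemma~\ref{lemm:thouvenot} and Remark~\ref{remk:hat}, every $\rho\in\J$ satisfies
\[
 \int g^*\,d\rho=\sum_j\int\bar u_j\bar v_j\,d\rho=\int g\,d\hat\rho\le t^*.
\]
So $\{A_ng^*\ge t-\epsilon\}$ is negligible for $\epsilon<t-t^*$, by
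Lemma~\ref{lemm:compact}. Hence $\{A_ng\ge t\}$ is negligible.

Let $t<t^*$ and choose $\rho\in\J_0$ with $\int g\,d\rho>t$. The averages $A_ng$ are
uniformly bounded and have this mean, so $\inf_n\rho(A_ng\ge t)>0$. Let $\alpha:=(v_j)_j$.
Draw $(x,y,z')$ from $\rho$, and then draw $z$ from $\lambda(\cdot|x)$ conditioned on
$\alpha_0^{n-1}(x,z)=\alpha_0^{n-1}(x,z')$. The law $\rho_n$ of $(x,y,z)$ has marginals
$\mu\kappa$ and $\mu\lambda$, and gives $A_ng$ the same distribution as $\rho$ does. Its
density with respect to $P$ is $\rho(\alpha_0^{n-1}|x,y)/\lambda(\alpha_0^{n-1}|x)$.
Therefore
\begin{align*}
 D(\rho_n\|P)&=H(\alpha_0^{n-1}|x)-H_\rho(\alpha_0^{n-1}|x,y)\\
 &\le H(\alpha_0^{n-1}|x)-H(\alpha_0^{n-1}|\Pi_Z)
 \le H(\alpha_0^{n-1}|x)-nh(\alpha|x)=o(n),
\end{align*}
by Remark~\ref{remk:hat} and Lemma~\ref{lemm:folklore}(a).
Lemma~\ref{lemm:persistent} now gives persistence.

The second assertion follows by applying the first to $g$ and $-g$. The third follows from
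Remark~\ref{remk:hat} and Proposition~\ref{prop:continuous}, because bounded continuous
functions of finitely many letters separate probability measures.
\end{IEEEproof}

\begin{coro}[Channels that suit every source]\label{coro:universal}
For a stationary ergodic $\mu\lambda$, the following are equivalent.
\begin{enumerate}
\item $\Pi_Z=\sigma(x)$.
\item Theorem~\ref{thrm:hoeffding} holds with $\E[v|x]$ in place of $\bar v$.
\item For every stationary ergodic $\mu\kappa$, on any alphabet $\mathsf Y$, the Markov
lemma holds for all regular functions.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
The first condition implies the others by Theorems~\ref{thrm:hoeffding}
and~\ref{thrm:main}. If it fails, there is a nonzero $\Pi_Z$-measurable $v$ with $|v|\le1$
and $\E[v|x]=0$. Take $\kappa=\lambda$ and $g:=v(x,y)v(x,z)$. Either of the other two
conditions would give the Markov lemma for $g$. However, $\int g\,dP=0$, while the diagonal
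coupling $\rho$, under which $y=z$, has $\int g\,d\hat\rho=\int v^2\,d\mu\lambda>0$.
\end{IEEEproof}

\begin{coro}[Finite memory]
Suppose that $I(z_{<0};z_{\ge0}|x)<\infty$. Then the Markov lemma holds for all regular
functions if and only if $P$ is ergodic. The assumption is satisfied when $(x,z)$ is a
letterwise function of a stationary finite-state Markov chain.
\end{coro}
\begin{IEEEproof}
The Markov lemma makes $A_ng$ converge in $P$-probability to a constant for every
rectangular $g$. These functions are dense in $L^2(P)$, so $P$ is ergodic.

Conversely, let $L:=I(z_{<0};z_{\ge0}|x)$. By Lemma~\ref{lemm:folklore}(c), a
$\Pi_Z$-measurable quantizer $\beta$ is a function of $(x,z_{<0})$ and also of
$(x,z_{\ge0})$. Thus $H(\beta|x)\le L$. For $\rho\in\J_0$, Remark~\ref{remk:hat} gives
\[
 D(\rho\|P)=I_\rho(y;z|x)=I_\rho(y;\Pi_Z|x)=\sup_\beta I_\rho(y;\beta|x)\le L .
\]
So $\rho\ll P$, which forces $\rho=P$ when $P$ is ergodic.

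In the finite-state case, the past and the future are independent given $x$ and the state
at time $0$. Hence $L$ is at most the logarithm of the number of states.
\end{IEEEproof}

\begin{exam}[Mixing is not necessary]
Let $x$ be trivial, and let $y,z$ be Sturmian processes with rotation numbers
$\theta,\theta'$, where $1,\theta,\theta'$ are rationally independent. They have only the
product coupling. So the Markov lemma holds for all functions of finitely many letters,
although neither process is weakly mixing.
\end{exam}

\begin{exam}[Kolmogorov mixing is not sufficient]\label{exam:scenery}
Let $x$ consist of independent fair bits, and define $\ell_0=0$ and
$\ell_{i+1}=\ell_i+x_i$ for $i\in\Z$. Independently of $x$, take independent copies $w,w'$
of a nonconstant weakly mixing binary process of zero entropy, such as Chacon's. Put
$y_i:=w_{\ell_i}$ and $z_i:=w'_{\ell_i}$.

By Meilijson's theorem~\cite{Meilijson}, a skew product that applies a nonconstant i.i.d.\
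sequence of powers of a totally ergodic transformation is a Kolmogorov automorphism. So $P$
has the Kolmogorov property. On the other hand, $H(z_0^{n-1}|x)\le H(w_0^{n-1})=o(n)$, and
likewise for $y$. Thus $\J_0=\J$, and the diagonal coupling shows that the Markov lemma
fails for $\Ind_{y_0=z_0}$.
\end{exam}

\begin{remk}
The conditional typicality lemma, in which $Q=\lambda(\cdot|x)$ and the error need only be
small, holds for every bounded measurable $g$ when $P$ is ergodic. Indeed, the test function
$f(x,y):=\int|A_kg-\int g\,dP|\,d\lambda(z|x)$ has small mean for large $k$, and off a null
set
\[
 \int\Big|A_ng-\int g\,dP\Big|\,d\lambda(z|x)\le A_nf(x,y)+\frac{2k}{n}\sup|g| .
\]
Example~\ref{exam:scenery} therefore separates the two lemmas.
\end{remk}

\section{Measurable Test Functions}
The bounded Markov lemma of~\cite{Jeon} allows arbitrary bounded measurable functions of a
letter. We now examine when continuity can be dropped.

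\subsection{Nonsingular channels}
Fix $k$ and $m>k$, and put $\zeta:=z_{-k}^k$ and $\xi:=(x,z_{\le-m})$. Let $\nu_m$ be the
law of $\xi$. Let $\lambda_m(\cdot|\xi)$ and $\lambda_\infty(\cdot|x)$ be the conditional
laws of $\zeta$ given $\xi$ and given $x$.

\begin{defn}[Nonsingular channels]
The channel is \emph{nonsingular} if, for every $k$, the mass of the singular part of
$\nu_m\lambda_m$ with respect to $\nu_m\lambda_\infty$ tends to $0$ as $m\to\infty$.
\end{defn}

The singular part vanishes for memoryless channels. It also vanishes whenever the laws
$\lambda_m(\cdot|\xi)$ have densities with respect to one $\sigma$-finite measure. This
covers all channels with countable output alphabet, and all channels that end by adding
independent i.i.d.\ noise with a density.

\begin{prop}\label{prop:nonsingular}
If the channel is nonsingular, then every dominated measurable function that depends on $z$
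through finitely many letters is regular. Hence Theorem~\ref{thrm:main} applies to it.
\end{prop}
\begin{IEEEproof}
By clipping and scaling, assume $g=g(x,y,\zeta)$ and $|g|\le1$. Given $\eta>0$, choose $m$
so that the singular mass is below $\eta$, and put
$G:=\int g(x,y,\zeta')\,d\lambda_m(\zeta'|\xi)$.

For $x$ outside a null set and for every $y$, the function $(g-G)\circ T^i$ depends on
$z_{\le i+k}$ and has conditional mean zero given $z_{\le i-m}$ under $\lambda(\cdot|x)$. By
\eqref{eq:azuma}, $\{|A_n(g-G)|>\eta\}$ is negligible. Next let $\rho\in\J_0$. Since
$\Pi_Z\subseteq\sigma(\xi)$ by Lemma~\ref{lemm:folklore}(c), Remark~\ref{remk:hat} shows
that $y$ and $\zeta$ are independent given $\xi$. Thus $\int g\,d\rho=\int G\,d\rho$.

It remains to approximate $G$. Approximate the density of the absolutely continuous part,
within $\eta$ in $L^1(\nu_m\lambda_\infty)$, by a finite sum
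$p=\sum_j\psi_j(\xi)\phi_j(\zeta)$ with bounded factors. The function
\[
 g':=\sum_j\psi_j(\xi)\int g(x,y,\zeta')\phi_j(\zeta')\,d\lambda_\infty(\zeta'|x)
\]
is rectangular. We have $|G-g'|\le b'(\xi)$, where $b'(\xi)$ is the variation norm of
$\lambda_m(\cdot|\xi)-p(\xi,\cdot)\lambda_\infty(\cdot|x)$. As
$\int b'\,d\nu_m\le2\eta$, this is an approximation of the form~\eqref{eq:sandwich}.
\end{IEEEproof}

\subsection{Markov chains}
In this subsection $x$ is trivial, and $z$ is a stationary ergodic Markov chain with
marginal $\pi$ and transition operator $K$ on $L^2(\pi)$. Its transition laws may be
singular. Put
\[
 \gamma_m:=\sup_{|v|\le1}\Var_\pi(K^mv).
\]
This sequence is nonincreasing. By the Markov property, it tends to $0$ exactly when the
chain is strongly mixing, that is, $\alpha$-mixing~\cite{Bradley}.

\begin{thrm}[Markov lemma for Markov chains]\label{thrm:chain}
For such a chain, the following are equivalent.
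\begin{enumerate}
\item The chain is strongly mixing.
\item For every stationary ergodic $y$, the Markov lemma holds for every dominated
measurable function of $y$ and finitely many letters of $z$.
\item When $y$ has the same law as $z$, the Markov lemma holds for every bounded measurable
function of $(y_0,z_0)$.
\end{enumerate}
\end{thrm}

We use Grothendieck's theorem~\cite[Theorem 2.1]{Pisier} in the following form. For a
bounded real bilinear form $B$ on $L^\infty(\pi)$, there are positive linear functionals
$\phi,\psi$ with $\phi(1)=\psi(1)=1$ and
$|B(u,v)|\le2\|B\|\phi(u^2)^{1/2}\psi(v^2)^{1/2}$. Its use to obtain a spectral gap off a
small set follows the argument for graphs in~\cite{Alon}. The subsequent operator estimate
is the usual one for chains with a spectral gap~\cite{LeonPerron}. The construction of
nearly predictable sets in the converse is related to Rosenblatt's work~\cite{Rosenblatt}.

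\begin{IEEEproof}[Proof of $1)\Rightarrow2)$]
Blocks of a fixed length form a strongly mixing Markov chain. By this observation and
clipping, we may assume $g=g(y,z_0)$ and $|g|\le1$. Use $u(y):=\int g(y,\cdot)\,d\pi$ as the
test function of $\mathcal V$, and put $f_i:=g(T^iy,\cdot)-u(T^iy)$. For $\epsilon\in(0,1)$,
we must bound the probability that $z$ is typical and $|\sum_{i<n}f_i(z_i)|>\epsilon n$,
uniformly in $y$.

Set $s:=\epsilon/4$, $\theta:=s^2/60$ and $L:=2\ln(1/\theta)$. Choose $\delta\in(0,\theta]$
with $3\delta L\le s^2$, and $m$ with $\sqrt{\gamma_m}\le\delta^2/2$. For the operator
$\Lambda v:=K^mv-\int v\,d\pi$, Grothendieck's theorem gives
\[
 |\langle v',\Lambda v\rangle|\le\delta^2\phi(v'^2)^{1/2}\psi(v^2)^{1/2}
\]
for bounded $v,v'$. Take a maximal disjoint family of sets $E$ with
$\phi(\Ind_E)>\pi(E)/\delta$. These sets have positive measure, so the family is countable,
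and its union has measure at most $\delta$. Do the same for $\psi$, and let $G$ be the
complement of the two unions. Then $\pi(G^c)\le2\delta$, and both functionals are at most
$\pi/\delta$ on subsets of $G$. Consequently $\|\Ind_G\Lambda\Ind_G\|\le\delta$ on
$L^2(\pi)$.

Put $\chi:=\Ind_G+\theta\Ind_{G^c}$. Since $\|\Lambda\|\le1$, we have
$\|\chi\Lambda\chi\|\le4\theta$. Let $M_i$ be multiplication by $\chi e^{sf_i/2}$. The
function $f_i$ has mean zero and takes values in an interval of length $2$. So Hoeffding's
lemma gives $\|M_i1\|^2\le e^{s^2/2}$, and
\[
 \|M_iK^mM_j\|\le e^{s^2/2}+4\theta e^{2s}\le e^{s^2/2}+s^2/2\le e^{s^2}.
\]
For consecutive indices $i_1<\dots<i_N$ of one residue class modulo $m$, it follows that
\[
 \E\exp\sum_{j=1}^N(sf_{i_j}-L\Ind_{G^c})(z_{i_j})
 =\big\langle M_{i_1}1,(M_{i_1}K^mM_{i_2})\cdots(M_{i_{N-1}}K^mM_{i_N})M_{i_N}1\big\rangle
 \le e^{s^2N}.
\]
H\"older's inequality over the classes yields
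\[
 \E\exp\Big(\frac1m\sum_{i<n}(sf_i-L\Ind_{G^c})(z_i)\Big)\le e^{s^2n/m}.
\]
Take $\mathcal S:=(\Ind_{G^c}(z_0);\delta;\emptyset)$. If $z$ is typical and
$\sum f_i(z_i)>\epsilon n$, the exponent on the left is at least $3s^2n/m$. This event
therefore has probability at most $e^{-2s^2n/m}$. The same holds for $-f_i$.
\end{IEEEproof}

The implication $2)\Rightarrow3)$ is immediate.

\begin{IEEEproof}[Proof of $3)\Rightarrow1)$]
Assume 3), and suppose that $\gamma:=\lim_m\gamma_m>0$. Put
\[
 \mathcal E_n(h):=\|h\|^2-\|K^nh\|^2=\E\,\Var(h(z_n)|z_0)=\tfrac12\E(h(z_n)-h(z_n'))^2,
\]
where $z_n'$ is a conditionally independent copy of $z_n$ given $z_0$. This quadratic form
is nondecreasing in $n$ and weakly lower semicontinuous in $h$.

\emph{Step 1: nearly predictable sets.} Fix $l\ge1$ and $0<\delta<\gamma/2$. Choose $m$ with
$\gamma_m<\gamma+\delta$, and $|v|\le1$ with $\Var(K^{m+l}v)>\gamma-\delta$. Then $h:=K^mv$
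satisfies $|h|\le1$, $\Var\,h\ge\gamma/2$ and $\mathcal E_l(h)\le2\delta$. Integrating over
its level sets gives
\[
 \int_{-1}^1\mathcal E_l(\Ind_{h>t})\,dt=\tfrac12\E|h(z_l)-h(z_l')|\le\sqrt\delta,\qquad
 \int_{-1}^1\Var(\Ind_{h>t})\,dt\ge\tfrac12\Var\,h\ge\frac\gamma4 .
\]
The levels with $\Var(\Ind_{h>t})\ge\gamma/16$ thus have total length at least $\gamma/2$.
One of them has $\mathcal E_l(\Ind_{h>t})\le2\sqrt\delta/\gamma$. Letting $\delta\to0$ as
$l\to\infty$, we obtain sets $E_l$, with measures bounded away from $0$ and $1$, such that
\begin{equation}\label{eq:predictable}
 \lim_{l\to\infty}\mathcal E_n(\Ind_{E_l})=0\quad\text{for every }n .
\end{equation}

\emph{Step 2: we can arrange that $\Ind_{E_l}$ converges weakly to a constant $p\in(0,1)$.}
Pass to a weakly convergent subsequence. Its limit is annihilated by every $\mathcal E_n$,
so it is measurable for the $\sigma$-algebra
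\[
 \mathscr D:=\{E:\Ind_E(z_0)\text{ is a.s.\ a function of }z_{-n}\text{ for every }n\ge1\}.
\]
If $\mathscr D$ is trivial, we are done. If it is nonatomic, replace the $E_l$ by
independent sets of measure $1/2$ in $\mathscr D$.

Otherwise $\mathscr D$ has an atom $E$ with $0<\pi(E)<1$. Write
$\Ind_E(z_0)=\Ind_{E^{(j)}}(z_{-j})$. Then $E^{(j)}\in\mathscr D$ and
$\pi(E^{(j)})=\pi(E)$. By recurrence, $\pi(E\cap E^{(j)})>0$ for some $j\ge1$, and so
$E^{(j)}=E$. The process $\Ind_E(z_i)$ is then periodic, hence $\Pi_Z$-measurable. By
Theorem~\ref{thrm:main} and the diagonal coupling, the Markov lemma fails for
$\Ind_E(y_0)\Ind_E(z_0)$. So this case is excluded by 3).

\emph{Step 3: a bad test function.} Fix $q$ with $\max(p,1-p)<q<1$. For each $n\ge5$, let
$r=O(\log n)$ be the least integer with $q^r\le n^{-3}$. By Step 2 and
\eqref{eq:predictable}, we can successively choose $r$ of the sets $E_l$ with two
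properties. Each has $\mathcal E_n(\Ind_{E_l})\le n^{-3}/(2r)$, and each splits every cell
generated by its predecessors into parts of at most $q$ times the measure of that cell. Let
$\beta$ be the vector of their indicators. It takes each value with probability at most
$n^{-3}$.

For $0\le i<n$, the best guess of $\Ind_{E_l}(z_n)$ from $z_i$ errs with probability at most
$2\mathcal E_n(\Ind_{E_l})$. So there are maps $\beta^{(i)}$ with
$\Pr(\beta^{(i)}(z_i)\ne\beta(z_n))\le n^{-3}$. Each value of $\beta^{(i)}$ has probability
at most $2n^{-3}$. Hence
\[
 W_n:=\bigcup_{i<n}\{(s,s')\in\mathsf Z^2:\beta^{(i)}(s)=\beta^{(i)}(s')\}
\]
has $\pi\times\pi$-measure at most $2n^{-2}$. Let $g$ be the indicator of
$(y_0,z_0)\in\bigcup_{n\ge5}W_n$. Then $\int g\,dP\le1/2$.

Let $\rho_n$ make $y$ and $z$ conditionally independent copies of the chain, given a common
value $\beta(y_n)=\beta(z_n)$. Then $D(\rho_n\|P)=H(\beta)\le r$ and
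$\rho_n(A_ng=1)\ge1-2n^{-2}$. By Lemma~\ref{lemm:persistent}, $\{A_ng=1\}$ is persistent.
This contradicts 3).
\end{IEEEproof}

\begin{exam}\label{exam:ar}
Let $z_i=(z_{i-1}+b_i)/2$, where the $b_i$ are independent fair bits. By
Lemma~\ref{lemm:folklore}(c) and the zero-one law, $\Pi_Z$ is trivial. So the Markov lemma
holds for all dominated continuous functions. The chain is not strongly mixing, since $z_m$
determines $z_0$ almost surely. Thus the lemma fails for a bounded measurable function of
$(y_0,z_0)$, where $y$ is a copy of $z$.

Since $z_0$ encodes $b_{\le0}$, the same example shows that the lemma fails even for
independent fair bits, if all bounded measurable functions of the infinite past are allowed
in its conclusion.
\end{exam}

\section{Finite Alphabets}
In this section all alphabets are finite. We show that the criterion is unchanged for
classical typicality of finite strings, and we compute the exponent.

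The \emph{type} of a string is the law of its periodic extension with a uniformly random
phase. A string is \emph{$k$-typical} for $\nu$ if the length-$k$ marginals of its type and
of $\nu$ are within $1/k$ in $\ell^1$ distance. This condition becomes stronger as $k$
grows. Put $H:=H(z_0|z_{<0},x)$, and for $\rho\in\J$ put
\[
 H(\rho):=H_\rho(z_0|z_{<0},x,y)=\inf_l\frac1lH_\rho(z_0^{l-1}|x_0^{l-1},y_0^{l-1}),\qquad
 I(\rho):=H-H(\rho).
\]
Thus $I(\rho)$ is the conditional information rate between $y$ and $z$ given $x$. It is
lower semicontinuous on the compact set $\J$.

\begin{lemm}\label{lemm:berg}
$I(\rho)=0$ if and only if $\rho\in\J_0$.
\end{lemm}
\begin{IEEEproof}
If $\rho\in\J_0$, then $H(\rho)\ge H(z_0|z_{<0},\Pi_Z)=H$, by Remark~\ref{remk:hat} and
Lemma~\ref{lemm:folklore}(a). Conversely, let $I(\rho)=I_\rho(z_0;y|z_{<0},x)=0$. By
stationarity and the chain rule, $y$ and $z$ are independent given $(x,z_{\le-m})$, for
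every $m$. So $\E_\rho[u|x,z]$ is $\Pi_Z$-measurable for bounded $u(x,y)$, by
Lemma~\ref{lemm:folklore}(b). This gives $\int uv\,d\rho=\int u\bar v\,d\rho$, and
Lemma~\ref{lemm:thouvenot} yields~\eqref{eq:zero}.
\end{IEEEproof}

\begin{thrm}[Optimal exponent]\label{thrm:exponent}
Let the alphabets be finite, let $g$ depend on finitely many letters, and let $t$ be real.
For a $k$-typical $(x^n,y^n)$, count the strings $z^n$ such that $(x^n,z^n)$ is $k$-typical
and $g$ has mean at least $t-1/k$ under the type of the triple. Let $M_{n,k}$ be the largest
count. Then
\[
 \lim_{k\to\infty}\limsup_{n\to\infty}\frac{\log M_{n,k}}n
 =\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\log M_{n,k}}n
 =H-\min\Big\{I(\rho):\rho\in\J,\ \int g\,d\rho\ge t\Big\},
\]
where $\log0=-\infty$ and $\min\emptyset=\infty$.
\end{thrm}
\begin{IEEEproof}
The upper bound follows Misiurewicz's proof of the variational
principle~\cite{Misiurewicz}. Let the first limit be $R>-\infty$, and choose $n_k\ge k$ with
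$n_k^{-1}\log M_{n_k,k}\to R$. Fix a maximizing pair, draw $z^{n_k}$ uniformly from the
counted strings, and let $\rho_k$ be the expected type of the triple. A subsequence
converges to some $\rho\in\J$ with $\int g\,d\rho\ge t$. For $l\le n_k$, each position lies
in $l$ cyclic windows of length $l$. Shearer's inequality therefore gives
\[
 l\log M_{n_k,k}\le\sum_{i\bmod n_k}H(z_i^{i+l-1})
 \le n_kH_{\rho_k}(z_0^{l-1}|x_0^{l-1},y_0^{l-1}).
\]
The second inequality holds because the position determines the window of $(x,y)$. Letting
$k\to\infty$ and then minimizing over $l$, we get $R\le H(\rho)$.

For the lower bound, let $\rho\in\J$ satisfy $\int g\,d\rho\ge t$, and first suppose that it
is ergodic. Fix $k'$ and $\delta>0$. Consider the triples that are $k'$-typical for $\rho$
and satisfy $\rho(z^n|x^n,y^n)\le2^{-n(H(\rho)-\delta)}$. By the ergodic and
Shannon--McMillan--Breiman theorems, they have probability at least $1/2$ for large $n$. So
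one pair $(x^n,y^n)$ has at least $2^{n(H(\rho)-\delta)-1}$ such extensions. All of them are
counted when $k'$ is large compared with $k$.

For general $\rho$, almost all ergodic components lie in $\J$, because the two marginals are
ergodic. The vector $(\int g\,d\rho,H(\rho))$ is the average of its values on the
components~\cite{Gray}. Being a vector in the plane, it is a finite convex combination of
such values. Concatenate the strings constructed for those components, with lengths in the
same proportions. The junctions change each fixed marginal of the type by $O(1/n)$, so the
same lower bound follows.
\end{IEEEproof}

\begin{coro}[Markov lemma for strong typicality]
For finite alphabets, $\Pi_Y$ and $\Pi_Z$ are disjoint over $x$ if and only if the following
holds. For every $l$ there are $k$ and $c>0$ such that, for all large $n$, every $k$-typical
$(x^n,y^n)$, and every distribution $Q$ on $\mathsf Z^n$ with $Q(z^n)\le2^{-n(H-c)}$
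whenever $(x^n,z^n)$ is $k$-typical,
\[
 Q\big(\{z^n:(x^n,z^n)\text{ is $k$-typical and }(x^n,y^n,z^n)
 \text{ is not $l$-typical for }P\}\big)\le2^{-cn}.
\]
If they are not disjoint, there is an $l$ for which this probability can equal $1$, for any
$k,c$ and all large $n$.
\end{coro}
\begin{IEEEproof}
A triple fails to be $l$-typical exactly when one of the finitely many $\pm1$-valued
functions $g$ of $l$ consecutive letters has mean above $t:=\int g\,dP+1/l$ under its type.
If $\J_0=\{P\}$, Lemma~\ref{lemm:berg} makes each corresponding minimum in
Theorem~\ref{thrm:exponent} positive. For suitable $k,c$ and large $n$, there are then at
most $2^{n(H-2c)}$ bad strings.

If $\rho\in\J_0\setminus\{P\}$, choose $l$ and such a $g$ with
$t:=\int g\,d\rho>\int g\,dP+2/l$. We may assume $k\ge l$. Then all strings counted in
Theorem~\ref{thrm:exponent} are bad, and $M_{n,k}\ge2^{n(H-c)}$ for large $n$. Let $Q$ be
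uniform on them.
\end{IEEEproof}

\section{The Gaussian Case}
Let the alphabets be the real line, and let the ergodic measures $\mu\kappa$ and
$\mu\lambda$ be centered Gaussian. The noises $e:=y-\E[y|x]$ and $f:=z-\E[z|x]$ are
stationary Gaussian processes independent of $x$. Let $\sigma_Y,\sigma_Z$ be the parts of
their spectral measures that are singular with respect to Lebesgue measure.

The spectral representation splits $f=f^a+f^s$ into independent processes, where $f^s$ has
spectral measure $\sigma_Z$. Similarly $e=e^a+e^s$. We use two classical facts. First, on an
enlarged probability space, $f^a$ is a two-sided moving average of an i.i.d.\ Gaussian
sequence $w$ independent of $(x,f^s)$. Second, a stationary Gaussian process with singular
spectrum has zero entropy~\cite{delaRue}.

\begin{thrm}[Gaussian Markov lemma]
In this setting, the Markov lemma holds for all polynomials of degree at most two in
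finitely many letters if and only if $\sigma_Y$ and $\sigma_Z$ are mutually singular. If
one of these measures vanishes, it holds for all dominated continuous functions.
\end{thrm}
\begin{IEEEproof}
The process $f^s$ is $\Pi_Z$-measurable. Lemma~\ref{lemm:folklore}(c), applied to
$(x,(f^s,w))$, gives $\Pi_Z\subseteq\sigma(x,f^s,w_{<j})$ for every $j$. So
$\E[w_j|\Pi_Z]=0$, and $\bar z_j=\E[z_j|x]+f_j^s$. The same argument applies to $y$.

Quadratic polynomials are regular by Proposition~\ref{prop:continuous}. The only monomials
whose means can vary over $\J$ are $y_iz_j$. Identity~\eqref{eq:zero} extends to
square-integrable functions, so for $\rho\in\J_0$,
\[
 \int y_iz_j\,d\rho-\int y_iz_j\,dP=\int e_i^sf_j^s\,d\rho .
\]
If $\sigma_Y\perp\sigma_Z$, the right side vanishes, because jointly stationary processes
with mutually singular spectra are orthogonal. Otherwise $\tau:=\sigma_Y\wedge\sigma_Z$ is
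nonzero. Build $e^s$ and $f^s$ with a common Gaussian summand of spectral measure $\tau$,
taking all other summands and $x$ independent. This gives a coupling $\rho$ for which
$\int e_0^sf_0^s\,d\hat\rho$ is the total mass of $\tau$. Theorem~\ref{thrm:main} proves the
first claim.

If $\sigma_Z=0$, then $\Pi_Z\subseteq\bigcap_j\sigma(x,w_{<j})=\sigma(x)$, since $w$ is
i.i.d.\ and independent of $x$. Disjointness is then automatic. The case $\sigma_Y=0$ is
symmetric.
\end{IEEEproof}

The memoryless Gaussian lemma of~\cite{Jeon} covers all functions of quadratic growth. With
memory, these can fail even when all quadratic polynomials pass. The next example uses a
frequency-shift coupling familiar from the theory of Gaussian systems~\cite{LPT}.

\begin{exam}[Disjoint frequency bands]
Let $x$ be trivial. Let $a$ be a nonzero circular complex Gaussian process with singular
continuous spectrum on a short arc $\Gamma$. Choose $\Gamma$ and $\theta$ so that
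$\pm\Gamma$ and $\pm(\Gamma+\theta)$ are pairwise disjoint. With an independent uniform
phase $\varphi$, put
\[
 y_j:=\operatorname{Re}a_j,\qquad
 z_j:=\operatorname{Re}\big(e^{\mathrm i(j\theta+\varphi)}a_j\big).
\]
This is a coupling $\rho$ of two ergodic Gaussian processes with disjoint spectra, so the
Markov lemma holds for quadratic polynomials. Both processes have zero entropy, so
$\rho\in\J_0$. Since
\[
 \int|y_0z_0|\,d\rho=\frac4{\pi^2}\E|a_0|^2>\frac4{\pi^2}(\E|a_0|)^2=\int|y_0z_0|\,dP,
\]
the lemma fails for $|y_0z_0|$.
\end{exam}

\section{Conclusion}
For ergodic sources and dominated continuous test functions, the strong Markov lemma is
equivalent to disjointness of the relative Pinsker algebras. Slow convergence of ergodic
averages causes no difficulty, because test functions of the two pairs can exclude the
sequences responsible for it. For measurable functions of finitely many letters, we gave
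exact criteria for nonsingular channels and for Markov chains with trivial $x$. We have not
obtained one for general singular channels, and the optimal exponent was determined only for
finite alphabets.

\appendix
The following facts are known in ergodic theory~\cite{RokhlinSinai,GTW}. Short proofs are
included for convenience.

\begin{lemm}\label{lemm:folklore}
Let $(x,z)$ be a stationary pair of processes on standard Borel alphabets, not necessarily
ergodic. Let $\Pi$ be its Pinsker algebra relative to $x$, let $\alpha$ be a quantizer, and
let $m\in\Z$.
\begin{enumerate}
\item[(a)] The sequence $\alpha_{>m}$ is conditionally independent of $\Pi$ given
$(x,\alpha_{\le m})$, and $H(\alpha_0^{n-1}|\Pi)\ge nh(\alpha|x)$.
\item[(b)] $\bigcap_j\sigma(x,\alpha_{\le-j})\subseteq\Pi$.
\item[(c)] $\Pi\subseteq\sigma(x,z_{\le m})$ and $\Pi\subseteq\sigma(x,z_{\ge m})$.
\end{enumerate}
\end{lemm}
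\begin{IEEEproof}
(a) For a $\Pi$-measurable quantizer $\beta$,
\begin{align*}
 h(\alpha|x)\le h((\alpha,\beta)|x)
 &=H(\beta_0|\alpha_{<0},\beta_{<0},x)+H(\alpha_0|\alpha_{<0},\beta_{\le0},x)\\
 &\le H(\alpha_0|\alpha_{<0},\beta_0,x),
\end{align*}
since the first summand is zero. Letting $\beta$ increase to $\Pi$ gives
$H(\alpha_0|\alpha_{<0},\Pi)=H(\alpha_0|\alpha_{<0},x)$. Both claims follow by shifting and
the chain rule.

(b) The intersection is shift-invariant. So if a quantizer $\beta$ is measurable for it,
every $\beta_i$ is a function of $(x,\alpha_{<0})$. This gives
$h((\alpha,\beta)|x)=h(\alpha|x)$, and also
\[
 H(\alpha_0^{n-1},\beta_0^{n-1}|x)\ge H(\beta_0^{n-1}|x)+H(\alpha_0^{n-1}|\alpha_{<0},x)
 =H(\beta_0^{n-1}|x)+nh(\alpha|x).
\]
Hence $h(\beta|x)=0$.

(c) Let $w$ be bounded and $\Pi$-measurable, and let $\alpha$ be a quantizer of $z_0$. By
(a), $\E[w|x,(\alpha_i)_{i\in\Z}]=\E[w|x,\alpha_{\le m}]$. As $\alpha$ increases to
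$\sigma(z_0)$, the left side tends to $w$ in $L^2$, while the right side is a function of
$(x,z_{\le m})$. The second inclusion follows because time reversal does not change $\Pi$.
\end{IEEEproof}

\end{document}
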